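\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\B}{\boldsymbol{B}}

\title{A short proof of the second-order optimality conditions\\ for bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Xu and Zhang obtained second-order necessary and sufficient conditions for
bi-local solutions of a bilevel program whose lower level satisfies the Jacobian
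uniqueness conditions. They also showed that the implicit function reformulation
and the KKT reformulation give the same conditions. We give a short proof of these
results that uses nothing beyond calculus and the implicit function theorem. One
growth lemma serves both levels, one identity between Lagrangians relates the
reformulations, and one proximal minimization yields the necessary conditions of
first and second order.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification.} 90C26, 90C30, 90C46

\medskip
\noindent{\bf Keywords:} Bilevel programs, bi-local solutions, second-order
optimality conditions, Jacobian uniqueness conditions, penalty methods.

\section{Introduction}
A bilevel program models a leader who decides while anticipating the optimal
response of a follower; see \cite{Dempe} for history and applications. We study
\[
(BP)\qquad \min\ F(x,y)\quad {\rm s.t.}\quad (x,y)\in\Phi,\quad y\text{ solves }(P_x),
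\]
where $\Phi:=\{(x,y)\in\R^n\times\R^m: H(x,y)=0,\ G(x,y)\le0\}$ and the lower
level problem is
\[
(P_x)\qquad \min_y\ f(x,y)\quad {\rm s.t.}\quad
y\in Y(x):=\{y: h(x,y)=0,\ g(x,y)\le 0\}.
\]
The functions $F,f$ are scalar, and $H,G,h,g$ take values in $\R^p,\R^q,\R^r,\R^s$.

Two single-level reformulations are in common use. Given a branch $y(x)$ of lower
level solutions, substitution leads to
\[
(SP)\qquad \min_x\ F(x,y(x))\quad {\rm s.t.}\quad H(x,y(x))=0,\quad G(x,y(x))\le0.
\]
Alternatively, let $u=(x,y,\mu,\xi)$, let
$\LL(x;y,\mu,\xi):=f(x,y)+\mu^Th(x,y)+\xi^Tg(x,y)$, and put
\[
E(u):=\big(\nabla_y\LL(x;y,\mu,\xi),\ h(x,y),\ \max\{g(x,y),-\xi\}\big).
\]
The maximum is componentwise and equals $g-\Pi_{\R^s_-}(g+\xi)$, where $\Pi$ denotes
projection. The equation $E(u)=0$ is the Karush--Kuhn--Tucker (KKT) system of
$(P_x)$, and imposing it leads to
\[
(FP)\qquad \min_u\ F(x,y)\quad {\rm s.t.}\quad H(x,y)=0,\quad G(x,y)\le0,\quad E(u)=0.
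\]

Falk and Liu \cite{FL} derived second-order conditions through the solution
mapping, and Mehlitz and Zemkoho \cite{MZ} through the value function. Liu, Xu and
Zhang \cite{LXZ} introduced bi-local solutions of (BP). Their main result
\cite[Theorems 4.1, 4.3, 4.5 and 4.6]{LXZ} assumes the Jacobian uniqueness
conditions at the lower level. It identifies bi-local solutions with local
solutions of (SP) and (FP), and gives necessary and sufficient conditions in two
equivalent forms, one of which contains no derivative of $y(x)$. The same authors
\cite{LXZ2} later weakened the lower level assumptions by developing a nonsmooth
second-order calculus. Benko et al.\ \cite{BGYZZ} treated generalized equation
constraints by variational analysis. These two works cover more problems and need
heavier tools.

The proof in \cite{LXZ} imports Robinson's stability theorem \cite{Robinson}
together with the necessary and the sufficient conditions of nonlinear
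programming. It then compares (SP) with (FP) in three calculations, the longest of
which differentiates each block of the KKT system twice. We prove the whole result
without those theorems or calculations. The argument has three ingredients.
\begin{itemize}
\item A growth lemma with a parameter (Lemma \ref{growth}) is used twice. At the
lower level it shows that $y(x)$ is the only minimizer on a ball independent of
$x$, so we need not prove that the Jacobian uniqueness conditions persist. At the
upper level it is the sufficient condition.
\item The Lagrangian of (SP) is the restriction of the Lagrangian of (FP) to
$\{E=0\}$. The comparison of the two problems thus reduces to the chain rule
(Proposition \ref{transfer}).
\item The necessary conditions come from minimizing a penalty plus a proximal term
centered on the given critical ray (Lemma \ref{prox}). This replaces both steps of
the usual proof \cite[Section 3.2]{BS}, namely the construction of feasible
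parabolic arcs and the passage to a dual problem.
\end{itemize}

Much of the technique is classical. The normalized sequences in Lemma
\ref{growth} and the nonsingularity argument in Proposition \ref{lower} follow
Fiacco and McCormick \cite{FM}. The cancellation in the second-order chain rule is
familiar from reduced Hessian methods and is written out by Mascarenhas
\cite[Section 2]{Mas}; for constraint qualifications under elimination of
equations, see also \cite[Theorem 3.2]{HHT}. The statement of Lemma \ref{prox} is
well known \cite{BenTal,Ioffe}. Its proof builds on McShane's penalty method
\cite{McShane} and on the shift of the optimal value used by Clarke \cite{Clarke}.
Penalty methods are also known to give second-order conditions on subspaces
\cite{Aru}. Our modification, which reaches the whole critical cone, is to move
the proximal center along the critical direction and to use convexity. We do not
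know an earlier source for this step.

Section \ref{s2} recalls the solution concepts. Section \ref{s3} constructs the
lower level solution mapping, Section \ref{s4} proves the optimality conditions,
and Section \ref{s5} contains closing comments.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\B_\delta(x)$ is the closed
ball with center $x$ and radius $\delta$, and $\J$ denotes a Jacobian. The polar of
a cone $K$ is $K^\circ=\{\lambda:\lambda^Tw\le0\ \forall w\in K\}$. An index set
used as a subscript selects components. We also regard $F,G,H$ as functions of $u$.

\section{Solution concepts}\label{s2}
Throughout the paper we fix $(x^*,y^*)\in\Phi$ and write
\[
S_\varepsilon(x):=\argmin_y\{f(x,y): y\in Y(x)\cap\B_\varepsilon(y^*)\}.
\]

\begin{definition}[{\cite[Definition 2.2]{LXZ}}]\label{biloc}
We call $(x^*,y^*)$ a \emph{bi-local solution} of (BP) if there are $\delta_0>0$
and $\eta:(0,\delta_0]\to(0,\infty)$, with $\eta(\delta)\to0$ as $\delta\to0$, such
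that for each $\delta\in(0,\delta_0]$ we have $y^*\in S_{\eta(\delta)}(x^*)$ and
\[
F(x^*,y^*)\le F(x,y)\quad\text{whenever}\quad
(x,y)\in\Phi,\ x\in\B_\delta(x^*),\ y\in S_{\eta(\delta)}(x).
\]
\end{definition}

\begin{remark}
The range of $\eta$ is written $\R_+$ in \cite{LXZ}, and this must be read as
$(0,\infty)$. For the unconstrained data $F=y$ and $f=(y-x)^2$, the choice
$\eta\equiv0$ would make the origin a bi-local solution, although (SP) is $\min x$.
\end{remark}

For ordinary nonlinear programs we use a normal form at a given feasible point.
Move the point to the origin, subtract its objective value, and drop the inactive
inequalities, which are locally redundant and have zero multipliers. The result is
\[
(P)\qquad \min_v\ \phi_0(v)\quad{\rm s.t.}\quad
\phi_{\rm in}(v)\le0,\quad \phi_{\rm eq}(v)=0,
\]
where $\phi=(\phi_0,\phi_{\rm in},\phi_{\rm eq})$ satisfies $\phi(0)=0$. Put
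$e_0:=(1,0,0)$ and
\[
K:=\{w: w_0\le0,\ w_{\rm in}\le0,\ w_{\rm eq}=0\},\quad\text{so that}\quad
K^\circ=\{\lambda:\lambda_0\ge0,\ \lambda_{\rm in}\ge0\}.
\]
Then $\phi(v)-\tau e_0\in K$ means that $v$ is feasible and $\phi_0(v)\le\tau$. The
Lagrangian is $\lambda^T\phi$ with $\lambda_0=1$. The critical cone and the
multiplier set are
\[
\CC=\{d:\J\phi(0)d\in K\},\qquad
\Lambda=\{\lambda\in K^\circ:\lambda_0=1,\ \J\phi(0)^T\lambda=0\}.
\]
The Mangasarian--Fromovitz constraint qualification (MFCQ) requires that
$\J\phi_{\rm eq}(0)$ be surjective and that some $\bar d$ satisfy
$\J\phi_{\rm eq}(0)\bar d=0$ and $\J\phi_{\rm in}(0)\bar d<0$.

\section{The solution mapping of the lower level problem}\label{s3}
Let $u^*=(x^*,y^*,\mu^*,\xi^*)$ and $\alpha:=\{i:g_i(x^*,y^*)=0\}$. Derivatives of
$f,g,h,F,G,H,\LL,E$ written without an argument are evaluated at $u^*$.

\begin{definition}\label{juc}
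The \emph{Jacobian uniqueness conditions} hold at $u^*$ if
\begin{itemize}
\item[(a)] $E(u^*)=0$;
\item[(b)] the rows of $\J_yh$ and $\J_yg_\alpha$, taken together, are linearly
independent;
\item[(c)] $\xi_i^*>0$ for all $i\in\alpha$;
\item[(d)] $d_y^T\nabla^2_{yy}\LL\,d_y>0$ for all $d_y\ne0$ with
$\J_yh\,d_y=0$, $\J_yg_\alpha\,d_y\le0$ and $\nabla_yf^Td_y\le0$.
\end{itemize}
\end{definition}

For $k=1,2$ we use the following assumption.
\begin{itemize}
\item[$(A_k)$] The Jacobian uniqueness conditions hold at $u^*$, and
$F,G,H,f,g,h,\nabla_yf,\J_yg,\J_yh$ are of class $C^k$ around $(x^*,y^*)$.
\end{itemize}
This is the hypothesis of \cite{LXZ} for the conditions of order $k$. We have
spelled out the additional $y$-derivative required there as joint smoothness of
$\nabla_yf,\J_yg,\J_yh$, because their mixed derivatives occur in the conditions
for (FP).

The next lemma will be applied at both levels.

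\begin{lemma}\label{growth}
Let the data $\phi(a,v)$ of (P) depend on a parameter $a$ near $a^*$, with
$\phi(a,0)=0$ and with first and second $v$-derivatives continuous in $(a,v)$.
Suppose that for each $d\neq0$ with $\J_v\phi(a^*,0)d\in K$ there is a continuous
mapping $a\mapsto\lambda(a)\in K^\circ$ such that
\[
\J_v\phi(a,0)^T\lambda(a)=0\ \text{ for all }a\text{ near }a^*,\qquad
d^T\nabla^2_{vv}\big(\lambda(a^*)^T\phi\big)(a^*,0)\,d>0.
\]
Then there is $\gamma>0$ such that $\phi_0(a,v)\ge\gamma\|v\|^2$ whenever $(a,v)$
is close enough to $(a^*,0)$ and $v$ is feasible for the parameter $a$.
\end{lemma}

\begin{proof}
Otherwise there are $(a_j,v_j)\to(a^*,0)$ with $t_j:=\|v_j\|>0$ and
\[
w_j:=\phi(a_j,v_j)-(t_j^2/j)e_0\in K.
\]
Along a subsequence, $v_j/t_j\to d\ne0$, and then
$\J_v\phi(a^*,0)d=\lim w_j/t_j\in K$. Take $\lambda(\cdot)$ for this $d$. The
function $\lambda(a_j)^T\phi(a_j,\cdot)$ and its gradient vanish at $0$, so Taylor's
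formula gives
\[
0\ge\frac{\lambda(a_j)^Tw_j}{t_j^2}\longrightarrow
\frac12\,d^T\nabla^2_{vv}\big(\lambda(a^*)^T\phi\big)(a^*,0)\,d>0,
\]
a contradiction.
\end{proof}

\begin{proposition}\label{lower}
Assume $(A_k)$. There are $\delta_1,\varepsilon_1>0$ and a $C^k$ mapping
$u(x)=(x,y(x),\mu(x),\xi(x))$ on a neighborhood of $\B_{\delta_1}(x^*)$, with
$u(x^*)=u^*$, such that:
\begin{itemize}
\item[(i)] $E(u(x))=0$, and every zero of $E$ near $u^*$ is of the form $u(x)$;
\item[(ii)] $U:=\J u(x^*)$ is injective, $\J E$ is surjective, and
$\ker\J E=\range U$;
\item[(iii)] $S_\varepsilon(x)=\{y(x)\}$ whenever $x\in\B_{\delta_1}(x^*)$ and
$\|y(x)-y^*\|\le\varepsilon\le\varepsilon_1$.
\end{itemize}
\end{proposition}

\begin{proof}
By (a) and (c) of Definition \ref{juc}, near $u^*$ the function
$\max\{g_i,-\xi_i\}$ equals $g_i$ for $i\in\alpha$ and $-\xi_i$ for
$i\notin\alpha$. Hence $E$ is $C^k$ there. A vector $(d_y,d_\mu,d_\xi)$ in the
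kernel of the square matrix $\J_{(y,\mu,\xi)}E$ has $(d_\xi)_i=0$ for
$i\notin\alpha$, and
\[
\J_yh\,d_y=0,\qquad \J_yg_\alpha\,d_y=0,\qquad
\nabla^2_{yy}\LL\,d_y+\J_yh^Td_\mu+\J_yg_\alpha^T(d_\xi)_\alpha=0.
\]
The first two equations and (a) give $\nabla_yf^Td_y=0$. Multiplying the third by
$d_y^T$ gives $d_y^T\nabla^2_{yy}\LL\,d_y=0$. So $d_y=0$ by (d), and then
$(d_\mu,d_\xi)=0$ by (b). The implicit function theorem now yields $u(\cdot)$ and
(i).

It also follows that $\J E$ is surjective with a kernel of dimension $n$. Since
$\J E\,U=0$ by (i), and the first block of $U$ is the $n\times n$ identity, (ii)
holds.

By (i), $y(x)\in Y(x)$, $g_\alpha(x,y(x))=0$ and $\xi_i(x)=0$ for $i\notin\alpha$.
Thus, by (i) and (d), Lemma \ref{growth} applies with the parameter $x$ and
\[
\phi(x,v)=(f,g_\alpha,h)(x,y(x)+v)-f(x,y(x))e_0,\qquad
\lambda(x)=(1,\xi_\alpha(x),\mu(x)).
\]
For small $\delta_1,\varepsilon_1$ it gives
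$f(x,y)\ge f(x,y(x))+\gamma\|y-y(x)\|^2$ for all $x\in\B_{\delta_1}(x^*)$ and
$y\in Y(x)\cap\B_{\varepsilon_1}(y^*)$. This proves (iii).
\end{proof}

\section{Optimality conditions}\label{s4}
As in \cite{LXZ}, problem (SP) is formed with the branch $y(x)$ just constructed.
Section \ref{s41} compares the solutions of the three problems, and Section
\ref{s42} derives the optimality conditions.

\subsection{Local solutions of (SP) and (FP)}\label{s41}

\begin{theorem}\label{equiv}
Under $(A_1)$, each of the following implies the other two:
\begin{itemize}
\item[(i)] (BP) has a bi-local solution at $(x^*,y^*)$;
\item[(ii)] (SP) has a local solution at $x^*$;
\item[(iii)] (FP) has a local solution at $u^*$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{lower}(i), $x\mapsto u(x)$ is a homeomorphism between the
feasible sets of (SP) and (FP) near $x^*$ and $u^*$. It preserves the objective,
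so (ii)$\Leftrightarrow$(iii).

Assume (i), and fix $\delta\le\delta_0$ with $\eta(\delta)\le\varepsilon_1$. For $x$
near $x^*$ we have $\|y(x)-y^*\|\le\eta(\delta)$, so
$y(x)\in S_{\eta(\delta)}(x)$ by Proposition \ref{lower}(iii). This gives (ii).
Conversely, assume (ii). Let $\kappa>0$ be a Lipschitz constant of $y(\cdot)$ on
$\B_{\delta_1}(x^*)$, and put $\eta(\delta)=\kappa\delta$. For small $\delta$,
Proposition \ref{lower}(iii) gives $S_{\eta(\delta)}(x)=\{y(x)\}$ for all
$x\in\B_\delta(x^*)$, and (i) follows.
\end{proof}

\subsection{Necessary and sufficient conditions}\label{s42}
Let $\omega=(\lambda_H,\lambda_G)$ and
$L(u;\omega):=F(u)+\lambda_H^TH(u)+\lambda_G^TG(u)$. With a multiplier
$\nu\in\R^{m+r+s}$ for the constraint $E=0$, the two Lagrangians are
\[
L^{SP}(x;\omega)=L(u(x);\omega),\qquad
L^{FP}(u;\omega,\nu)=L(u;\omega)+\nu^TE(u).
\]
Since $E(u(x))=0$,
\begin{equation}\label{id}
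L^{SP}(x;\omega)=L^{FP}(u(x);\omega,\nu)\qquad
\text{for all $\omega,\nu$ and all $x$ near $x^*$.}
\end{equation}
The multiplier sets of (SP) and (FP) are
\begin{align*}
\Lambda(x^*)&=\{\omega:\nabla_xL^{SP}(x^*;\omega)=0,\ 0\le\lambda_G\perp G(u^*)\},\\
\Lambda(u^*)&=\{(\omega,\nu):\nabla_uL^{FP}(u^*;\omega,\nu)=0,\
0\le\lambda_G\perp G(u^*)\}.
\end{align*}
Let $\beta:=\{i:G_i(u^*)=0\}$ and
$D:=\{d:\J H\,d=0,\ \J G_\beta\,d\le0,\ \nabla F^Td\le0\}$, with derivatives taken
in $u$. The critical cones are
\[
\CC(x^*)=\{d_x:Ud_x\in D\},\qquad \CC(u^*)=D\cap\ker\J E.
\]
Under $(A_2)$ we also put
\[
Q^{SP}(d_x):=\sup_{\omega\in\Lambda(x^*)}d_x^T\nabla^2_{xx}L^{SP}(x^*;\omega)d_x,
\qquad
Q^{FP}(d):=\sup_{(\omega,\nu)\in\Lambda(u^*)}d^T\nabla^2_{uu}L^{FP}(u^*;\omega,\nu)d.
\]

\begin{proposition}\label{transfer}
Assume $(A_1)$. Then:
\begin{itemize}
\item[(i)] $U$ maps $\CC(x^*)$ bijectively onto $\CC(u^*)$;
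\item[(ii)] the MFCQ for (SP) at $x^*$ is equivalent to the MFCQ for (FP) at $u^*$;
\item[(iii)] $(\omega,\nu)\mapsto\omega$ maps $\Lambda(u^*)$ bijectively onto
$\Lambda(x^*)$, with an affine inverse;
\item[(iv)] under $(A_2)$, $Q^{SP}(d_x)=Q^{FP}(Ud_x)$ for all $d_x$.
\end{itemize}
\end{proposition}

\begin{proof}
By Proposition \ref{lower}(ii), $U$ is an isomorphism of $\R^n$ onto $\ker\J E$.
This gives (i), and it matches the directions required in the two versions of the
MFCQ. As $\J E$ is surjective, $\J(H,E)$ is surjective exactly when $\J H$ maps
$\ker\J E$ onto $\R^p$, that is, when $\J H\,U$ is surjective. So (ii) holds.

The gradient $\nabla_xL^{SP}(x^*;\omega)=U^T\nabla_uL(u^*;\omega)$ vanishes exactly
when $\nabla_uL(u^*;\omega)$ lies in $(\ker\J E)^\perp=\range\J E^T$, that is, when
$\nabla_uL(u^*;\omega)+\J E^T\nu=0$ for some $\nu$. Since $\J E^T$ is injective,
$\nu$ is unique and affine in $\omega$. This proves (iii).

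Finally, let $(\omega,\nu)\in\Lambda(u^*)$ and differentiate \eqref{id} twice at
$x^*$. The second derivatives of $u(\cdot)$ are multiplied by the components of
$\nabla_uL^{FP}(u^*;\omega,\nu)=0$. Hence
\[
\nabla^2_{xx}L^{SP}(x^*;\omega)=U^T\nabla^2_{uu}L^{FP}(u^*;\omega,\nu)U,
\]
and (iv) follows from (iii).
\end{proof}

The following lemma supplies the multipliers.

\begin{lemma}\label{prox}
Let $0$ be a local solution of (P) at which the MFCQ holds, with $\phi$ of class
$C^1$. Then $\Lambda$ is nonempty, convex and compact. If $\phi$ is $C^2$, then for
every $d\in\CC$ some $\lambda\in\Lambda$ satisfies
$d^T\nabla^2(\lambda^T\phi)(0)d\ge0$.
\end{lemma}

\begin{proof}
Suppose that $\lambda\in K^\circ$, $\J\phi(0)^T\lambda=0$ and $\lambda_0=0$.
Multiplying by $\bar d^{\,T}$ gives $\lambda_{\rm in}=0$, and surjectivity then gives
$\lambda_{\rm eq}=0$. Hence the closed convex set $\Lambda$ is bounded, since
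normalizing an unbounded sequence in it would produce a unit vector $\lambda$ of
this kind. Moreover, every unit vector $\lambda\in K^\circ$ with
$\J\phi(0)^T\lambda=0$ has a positive multiple in $\Lambda$. We construct such a
vector.

Let $w^+\in K^\circ$ be obtained from $w$ by replacing the negative entries of
$(w_0,w_{\rm in})$ with zeros. For $w\notin K$, the function $w\mapsto\|w^+\|$ is
positive and differentiable, with gradient $w^+/\|w^+\|$, and $w^Tw^+>0$.

Fix $d\in\CC$ (possibly $d=0$), a number $\rho>0$, and a small closed ball $B$
around $0$ on which $0$ is optimal. Optimality implies that
$\phi(v)+t^3e_0\notin K$ for all $v\in B$ and $t>0$. Let $v_t$ minimize
\[
\theta_t(v):=\big\|(\phi(v)+t^3e_0)^+\big\|+\frac\rho2\|v-td\|^2
\]
over $B$. As $t\downarrow0$ we have $\theta_t(v_t)\le\theta_t(td)\to0$. So
$v_t\to0$, and $\nabla\theta_t(v_t)=0$ for small $t$. Put $w_t:=\phi(v_t)+t^3e_0$.
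The unit vector $\lambda_t:=w_t^+/\|w_t^+\|\in K^\circ$ then satisfies
\begin{equation}\label{fermat}
\J\phi(v_t)^T\lambda_t+\rho(v_t-td)=0,\qquad \lambda_t^T\phi(v_t)>-t^3,
\end{equation}
the inequality because $\lambda_t^Tw_t>0$. Along some sequence $t\downarrow0$,
$\lambda_t$ tends to a unit vector $\lambda\in K^\circ$, and
$\J\phi(0)^T\lambda=0$ by \eqref{fermat}. Thus $\Lambda\ne\emptyset$.

If $\phi$ is $C^2$, take $\rho$ at the outset to bound
$\|\nabla^2(\zeta^T\phi)\|$ on $B$ for all unit vectors $\zeta$. Then
$\lambda_t^T\phi(v)+\frac\rho2\|v-td\|^2$ is convex on $B$. By \eqref{fermat}, $v_t$
is a stationary point of this function and hence a minimizer. Comparing with
$v=td$ gives
\[
-t^3<\lambda_t^T\phi(v_t)\le\lambda_t^T\phi(td)
=t\,\lambda_t^T\J\phi(0)d+\frac{t^2}{2}\,d^T\nabla^2(\lambda_t^T\phi)(0)d+o(t^2).
\]
The first term on the right is nonpositive, since $\lambda_t\in K^\circ$ and
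$\J\phi(0)d\in K$. Dropping it, dividing by $t^2$ and passing to the limit, we get
$d^T\nabla^2(\lambda^T\phi)(0)d\ge0$.
\end{proof}

We can now deduce Theorems 4.3, 4.5 and 4.6 of \cite{LXZ}.

\begin{theorem}[First-order Necessary Optimality Conditions]\label{first}
Assume $(A_1)$, and let $(x^*,y^*)$ be a bi-local solution of (BP).
\begin{itemize}
\item[(i)] Under the MFCQ for (SP) at $x^*$, the set $\Lambda(x^*)$ is nonempty,
convex and compact.
\item[(ii)] Under the MFCQ for (FP) at $u^*$, the set $\Lambda(u^*)$ is nonempty,
convex and compact.
\end{itemize}
The hypotheses of (i) and (ii) are equivalent, and so are the conclusions.
\end{theorem}

\begin{proof}
By Theorem \ref{equiv}, Lemma \ref{prox} applies to the normal forms of (SP) at
$x^*$ and of (FP) at $u^*$. The equivalences follow from Proposition
\ref{transfer}(ii) and (iii).
\end{proof}

\begin{theorem}[Second-order Necessary Optimality Conditions]
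Assume $(A_2)$, and let $(x^*,y^*)$ be a bi-local solution of (BP).
\begin{itemize}
\item[(i)] Under the MFCQ for (SP) at $x^*$, we have $Q^{SP}(d_x)\ge0$ for all
$d_x\in\CC(x^*)$.
\item[(ii)] Under the MFCQ for (FP) at $u^*$, we have $Q^{FP}(d)\ge0$ for all
$d\in\CC(u^*)$.
\end{itemize}
In each case the supremum is a maximum over a nonempty compact convex set. The
hypotheses of (i) and (ii) are equivalent, and so are the conclusions.
\end{theorem}

\begin{proof}
Both problems now have $C^2$ data, so Theorem \ref{equiv} and Lemma \ref{prox} give
the inequalities. The suprema are attained by Theorem \ref{first}, and the
equivalences follow from Proposition \ref{transfer}.
\end{proof}

\begin{theorem}[Second-order Sufficient Optimality Conditions]
Under $(A_2)$, each of the following implies the other:
\begin{itemize}
\item[(i)] $\Lambda(x^*)\ne\emptyset$ and $Q^{SP}(d_x)>0$ for all
$d_x\in\CC(x^*)\setminus\{0\}$;
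\item[(ii)] $\Lambda(u^*)\ne\emptyset$ and $Q^{FP}(d)>0$ for all
$d\in\CC(u^*)\setminus\{0\}$.
\end{itemize}
When they hold, there are $\delta_2\in(0,\delta_1)$,
$\varepsilon_2\in(0,\varepsilon_1)$ and $\gamma>0$ such that every
$x\in\B_{\delta_2}(x^*)$ satisfies $S_{\varepsilon_2}(x)=\{y(x)\}$ and
\begin{equation}\label{qg}
F(x,y(x))\ge F(x^*,y^*)+\gamma\|x-x^*\|^2\qquad\text{if }(x,y(x))\in\Phi.
\end{equation}
In particular, $(x^*,y^*)$ is a bi-local solution of (BP).
\end{theorem}

\begin{proof}
The equivalence follows from Proposition \ref{transfer}. Under (i), Lemma
\ref{growth} applies, with no parameter, to the normal form of (SP) at $x^*$. It
gives \eqref{qg} for $x$ near $x^*$. Fix $\varepsilon_2\in(0,\varepsilon_1)$, and
take $\delta_2\in(0,\delta_1)$ so small that \eqref{qg} and
$\|y(x)-y^*\|\le\varepsilon_2$ hold on $\B_{\delta_2}(x^*)$. Proposition
\ref{lower}(iii) identifies $S_{\varepsilon_2}(x)$, and Theorem \ref{equiv} gives
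the last assertion.
\end{proof}

\section{Conclusions}\label{s5}
We have derived the optimality conditions of Liu, Xu and Zhang from the implicit
function theorem, the identity \eqref{id} and two elementary lemmas. No sensitivity
theorem, error bound, duality theorem or theorem of the alternative was needed.
The block structure of the KKT system enters only in Proposition \ref{lower}, so
the proofs in Section \ref{s4} apply to any smooth system $E=0$ with the three
properties listed there.

\end{document}
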